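# Near-Optimal Observer Design for Bias-Free Position-Aided Inertial Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of an Inertial Navigation System (INS) aided only by GNSS position is usually estimated by a nonlinear observer, which has no optimality guarantee, or by an extended Kalman filter (EKF), whose covariance is justified only for small errors. This paper constructs a finite-dimensional observer whose mean square errors in attitude, velocity and position are within a constant factor of those of the optimal Bayesian filter. The bound holds at every time, from a completely unknown initial attitude, and without any excitation condition. The model has a given inertial record, no biases, isotropic white noise on all three sensors, continuous position measurements, and a steady-state Gaussian prior on velocity and position. The gyroscope may drift by at most one radian per position-filter time constant.

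For a fixed value of the observer's single parameter, the factor depends only on one dimensionless bound $\kappa$ on the specific acceleration. For a suitable value, the factor is at most $1+\varepsilon$ whenever the optimal attitude error is below a threshold determined by $\kappa$ and $\varepsilon$. Up to the same factors, the optimal error is given by the covariance of the invariant EKF with its attitude variance capped at one.

## 1 Introduction

An Inertial Navigation System (INS) integrates the readings of an inertial measurement unit (IMU) to obtain a vehicle's attitude, velocity and position, and uses further sensors to contain the resulting drift. When the only further sensor is a GNSS receiver, heading is revealed solely by changes in the direction of the specific acceleration. In a single flight it may be well determined, poorly determined, or entirely unknown. A designer needs to know what accuracy a given manoeuvre permits, and which algorithm attains it.

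The classical answer is to linearise the system, solve a Riccati equation, and run an extended Kalman filter (EKF) (Maybeck, 1979). Picard (1991) justified the EKF for nonlinear systems in the small-noise limit, under detectability and related hypotheses. Barrau and Bonnabel (2017) showed that the invariant EKF (IEKF) has a Riccati equation that is independent of the estimate, and proved local stability. Bonnabel and Barrau (2015) identified the IEKF covariance with a Cramér–Rao bound, up to curvature terms, for attitude filtering with a perfect gyroscope. They left noisy gyroscopes as an open question.

Nonlinear observers address large errors instead. Grip et al. (2013) and Berkane et al. (2021) obtained semi-global stability using a magnetometer. Van Goor et al. (2023a) obtained almost-global stability from position alone, under persistence of excitation, by introducing an auxiliary state in the automorphism group of $\mathbf{SE}_2(3)$. They also cautioned that their observer may be less accurate than a stochastic filter near the true state. The method was developed further by van Goor et al. (2023b), van Goor and Mahony (2025) and Saha et al. (2026); see Berkane (2026) for a survey. Hashim (2021) proved mean square boundedness for a landmark-aided observer. Johansen and Fossen (2017) linearised a Kalman filter about a globally convergent observer and showed that stability is inherited. To my knowledge, no earlier work on position-aided INS bounds the error of a finite-dimensional algorithm by a multiple of the optimal error when the gyroscope is noisy and the attitude is uncertain.

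This paper proves such a bound for the bias-free white-noise model of Assumption 3.1. Theorem 4.1 has three parts.

1. From every initial attitude, the error of the proposed observer has Gaussian tails when measured against the IEKF covariance.
2. The observer's error, the optimal Bayesian error, and the capped IEKF covariance agree to within constant factors.
3. With suitable tuning, these factors are arbitrarily close to one once the optimal attitude error is small enough.

The constants are uniform in time and over all manoeuvres with a given acceleration bound. They do not change when all noise intensities are scaled together. In particular, linear covariance analysis predicts the attainable accuracy even when the heading error is too large for linearisation to be valid.

The design uses the auxiliary state of van Goor et al. (2023a), whose gains can be chosen to whiten the GNSS signal. It treats the attitude as an unconstrained matrix, as in Choukroun et al. (2010) and Batista et al. (2012). One linear Kalman filter is run for every candidate attitude, and symmetry reduces this family to ten filters. The main new step, Lemma A.4, shows that relaxing the rotation constraint along the past trajectory loses only a bounded factor of information, which tuning brings arbitrarily close to one, whatever the manoeuvre. The lower bound follows the method of Bobrovsky and Zakai (1976). The cut-off arguments adapt the IMS localisation formula (Cycon et al., 1987).

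## 2 Preliminaries

For $\theta\in\mathbb R^3$, let $\theta^\times$ be the matrix of $u\mapsto\theta\times u$. The Euclidean and Frobenius norms are written $|\cdot|$, the operator norm $|\cdot|_{\rm op}$, and the norm of $L^2(0,T)$ is $\|\cdot\|$. Every $M\in\mathbb R^{3\times3}$ splits as $M=\theta^\times+S$ with $S$ symmetric. For $\eta\in(0,1]$ define
$$|M|_\eta^2:=|\theta|^2+\frac{|S|^2}{2\eta},$$
with inner product $(\cdot,\cdot)_\eta$. Set $|M|_0:=|\theta|$ if $S=0$, and $|M|_0:=\infty$ otherwise.

Elements of $\mathbf{SE}_2(3)$ and $\mathfrak{se}_2(3)$ are identified with their top three rows, $X=(R\;\;V)$ and $N=(\theta^\times\;\;w)$, where $V,w\in\mathbb R^{3\times2}$. If $X'=(R'\;\;V')$ and $X'^{-1}X=\exp N$ in the group, then
$$R'^\top(X-X')=\Gamma(\theta)N,\qquad \Gamma(\theta):=\int_0^1e^{s\theta^\times}\,ds.\tag{1}$$
One has $|\Gamma|_{\rm op}\le1$ and $|\Gamma-I|_{\rm op}\le|\theta|/2$. If $|\theta|\le\pi$, then $|\Gamma^{-1}|_{\rm op}\le\pi/2$.

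The sub-Gaussian norm of a random vector $\zeta$ is the least $r$ such that $\mathbb E\exp(|\zeta|^2/r^2)\le2$.

For a signal $u$, let $x=Gu$ solve
$$\ddot x+\sqrt2\,\dot x+x=u,\qquad x(0)=\dot x(0)=0.\tag{2}$$
Then $Gu=k*u$ with $k(t)=\sqrt2\,e^{-t/\sqrt2}\sin(t/\sqrt2)$, and $\|Gu\|\le\|u\|$. Two elementary inequalities will be used. For $f\in H^1(0,T)$ and $b,b'>0$,
$$\iint e^{-|t-s|/2}|f(t)-f(s)|^2\,ds\,dt\le32\|\dot f\|^2,\qquad bb'\log^2(b/b')\le(b-b')^2.\tag{3}$$

## 3 Problem Description

Let $R$, $v$ and $p$ be the attitude, velocity and position of a vehicle, and put $V=(v\;\;p)$ and $X=(R\;\;V)$. As is usual in Kalman filtering for INS, the IMU readings $\Omega(t)$ and $a(t)$ are given deterministic, locally bounded inputs, and their noise drives the state:
$$\begin{aligned}dR&=R\circ(\Omega\,dt+\sigma_g\,dW)^\times,&dv&=(Ra+g)\,dt+\sigma_a\,dW_a,\\ dp&=v\,dt,&dy&=p\,dt+\sigma_p\,dW_p.\end{aligned}\tag{4}$$
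Here $g$ is gravity, $y$ is the GNSS signal, and $\circ$ denotes Stratonovich integration. The processes $W,W_a,W_p$ are standard Brownian motions in $\mathbb R^3$, and $\sigma_g,\sigma_a,\sigma_p>0$. The time constant of the position filter is $\tau:=\sqrt{\sigma_p/\sigma_a}$.

**Assumption 3.1.** For some $\kappa>0$,
$$\sigma:=\sigma_g\sqrt\tau\le1,\qquad \sup_t|a(t)|\,\sigma_g\tau/\sigma_a\le\kappa.$$
The variables $R(0),V(0),W,W_a,W_p$ are independent. In the time unit $\tau$ and length unit $\sigma_a\tau^{3/2}$, the rows of $V(0)$ are independent Gaussian vectors with known mean and covariance
$$\Sigma=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix}.$$

The matrix $\Sigma$ is the steady-state covariance of a Kalman filter that knows the attitude. The number $\kappa$ compares the velocity errors caused by the gyroscope and by the accelerometer over the time $\tau$. It is unchanged when all three noise intensities are multiplied by the same factor.

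These units are used from now on, so that
$$\sigma_a=\sigma_p=1,\qquad\sigma_g=\sigma,\qquad|a|\le\kappa/\sigma.$$
Let $\dot Q=Q\Omega^\times$ with $Q(0)=I$. Replacing $(R,a,dW)$ by $(RQ^\top,Qa,Q\,dW)$ is a known rotation of the body axes that removes $\Omega$. We therefore take $\Omega=0$, and in Itô form
$$dR=\sigma R\,dW^\times-\sigma^2R\,dt.\tag{5}$$
Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

Fix any $T>0$. For $c\in\mathbb R^5$, the optimal error is
$$\operatorname{mmse}(c):=\inf_{X'}\mathbb E|(X(T)-X')c|^2,$$
where $R(0)$ is uniform on $\mathbf{SO}(3)$ and $X'$ ranges over all $\mathbb R^{3\times5}$-valued measurable functions of $y|_{[0,T]}$. The choices $c=\mathbf e_1,\mathbf e_2,\mathbf e_3$ give the errors in the directions of the body axes. The choices $\mathbf e_4$ and $\mathbf e_5$ give the velocity and position errors. The problem is to design one finite-dimensional observer that comes close to $\operatorname{mmse}(c)$ for all $c$ and $T$.

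### 3.1 Observer Architecture

Introduce the auxiliary state $V_Z=(v_Z\;\;p_Z)$, with $V_Z(0)=\mathbb EV(0)$ and
$$dz:=dy-p_Z\,dt,\qquad dv_Z=g\,dt+dz,\qquad dp_Z=v_Z\,dt+\sqrt2\,dz.\tag{6}$$
This is the auxiliary system of van Goor et al. (2023a), with Kalman gains in place of their overdamped gains. The signals $y$ and $z$ determine each other causally. For a matrix path $M(t)$, define $\xi_M(t)\in\mathbb R^{3\times2}$ by
$$\dot\xi_M=\xi_MA_0+(Ma\;\;0),\qquad\xi_M(0)=0,\qquad A_0=\begin{pmatrix}0&1\\-1&-\sqrt2\end{pmatrix}.$$
Its second column is $G(Ma)$.

**Lemma 3.2.** *One has*
$$V-V_Z=\xi_R+\nu,\qquad dz=G(Ra)\,dt+d\beta,$$
*where $\beta$ is a standard Brownian motion and the rows of $\nu(T)$ are independent $\mathcal N(0,\Sigma)$ vectors. Moreover, $R(0)$, $W$, $\beta|_{[0,T]}$ and $\nu(T)$ are independent.*

*Proof.* Define $\nu$ and $\beta$ by the displayed equations. Then
$$d\nu=\nu A_0\,dt+(dW_a\;\;0)-dW_p\,(1\;\;\sqrt2),\qquad d\beta=\nu\mathbf e_2\,dt+dW_p.$$
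The matrix $\Sigma$ solves the algebraic Riccati equation of a double integrator with unit noise intensities, and the associated gain is $(1\;\;\sqrt2)$. Thus $\nu$ and $\beta$ are the error and innovation of a stationary Kalman–Bucy filter driven by $V(0),W_a,W_p$. The innovation of such a filter is a Brownian motion whose past is independent of the current error. ∎

Define linear maps on $\mathbb R^{3\times5}$ by
$$\mathcal A(M\;\;w)=\big(0\;\;\;wA_0+(Ma\;\;0)\big),\qquad\mathcal CY=Y\mathbf e_5,\qquad\mathcal Q_\eta(\theta^\times+S\;\;\;w)=(2\theta^\times+2\eta S\;\;\;0).$$
For $\eta\in[0,1]$, let
$$\dot P_\eta=\mathcal AP_\eta+P_\eta\mathcal A^*+\sigma^2\mathcal Q_\eta-P_\eta\mathcal C^*\mathcal CP_\eta,\qquad P_\eta(0)=\mathcal Q_\eta.\tag{7}$$
The parameter $\eta$ is the relative intensity of a fictitious noise normal to $\mathbf{SO}(3)$. Put
$$\bar P_\eta(M\;\;w):=P_\eta(T)(M\;\;w)+(0\;\;w\Sigma),\qquad\|N\|_\eta^2:=\operatorname{tr}\big(N^\top\bar P_\eta^{-1}(N)\big),$$
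and write $\langle\cdot,\cdot\rangle_\eta$ for the inner product. For $\eta=0$ the inverse is taken on $\mathfrak{se}_2(3)$.

By the decomposition of Lemma 3.2, $\bar P_0$ is the Kalman covariance for the linearised system
$$d\theta=\sigma\,dW,\qquad d\tilde v=\theta\times a\,dt+dW_a,\qquad d\tilde p=\tilde v\,dt,\qquad d\tilde y=\tilde p\,dt+dW_p,$$
with initial attitude covariance $I$. That is, it is the covariance computed by the left-invariant IEKF.

These norms have a variational form. For $M\in H^1(0,T;\mathbb R^{3\times3})$ and $n\in\mathbb R^{3\times2}$, define an energy and an endpoint,
$$\begin{aligned}J_\eta(M,n)&:=|M(0)|_\eta^2+\sigma^{-2}\int_0^T|\dot M|_\eta^2\,dt+\|G(Ma)\|^2+|n|_\Sigma^2,\\ \Phi(M,n)&:=\big(M(T)\;\;\;\xi_M(T)+n\big),\end{aligned}$$
where $|n|_\Sigma^2=(n,n)_\Sigma:=\operatorname{tr}(n\Sigma^{-1}n^\top)$. The least squares characterisation of the Kalman–Bucy filter (see Willems, 2004) gives
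$$\|N\|_\eta^2=\min\{J_\eta(M,n)\mid\Phi(M,n)=N\}.\tag{8}$$
Since $\Phi$ is onto, the inverses above exist. Denote the minimiser by $(M_N,n_N)$. It is $J_\eta$-orthogonal to $\ker\Phi$. It follows from (8) that $\|N\|_\eta$ is non-increasing in $\eta$, and that
$$\|N\|_\eta\le\eta^{-1/2}\|N\|_1,\qquad\|UN\|_1\le|U|_{\rm op}\|N\|_1\quad\text{for all }U\in\mathbb R^{3\times3}.\tag{9}$$

A linearised attitude variance can grow without bound, while a true attitude error cannot. For $N=(\theta^\times\;\;w)\in\mathfrak{se}_2(3)$ we therefore define
$$\|N\|_*^2:=\|N\|_0^2+|\theta|^2,\qquad\Pi(c):=\sum_{i=1}^3\max_{\|N\|_*\le1}(\mathbf e_i^\top Nc)^2,\qquad\lambda:=\max_{\|N\|_*\le1}|\theta|^2.$$
Thus $\Pi(c)$ is the mean square error of $Xc$ predicted by the IEKF covariance after one unit of information is added to each attitude angle. The number $\lambda\le1$ is the largest attitude variance in this prediction, and $2\lambda\le\sum_{i\le3}\Pi(\mathbf e_i)\le6\lambda$. Inserting the path $M(t)=(1-T+t)_+\mathbf e_1^\times$ in (8) shows that
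$$\sigma^2\le C\lambda.\tag{10}$$

## 4 Observer Design

For each candidate attitude $O$, consider the Kalman–Bucy filter
$$dY(O)=\mathcal AY(O)\,dt+P_\eta\mathcal C^*\big(O^\top dz-\mathcal CY(O)\,dt\big),\qquad Y(O)|_{t=0}=(I\;\;0).\tag{11}$$
The gain does not depend on $O$, so $Y(O)$ is affine in $O\in\mathbb R^{3\times3}$. The whole family is therefore stored in ten $3\times5$ matrices. The estimate at time $T$ is any measurable choice of
$$\hat X\in\mathop{\rm argmin}_{(O\;V')\in\mathbf{SE}_2(3)}\Big\|\big(I\;\;\;O^\top(V'-V_Z)\big)-Y(O)\Big\|_\eta.\tag{12}$$
Eliminating $V'$ leaves the minimisation of a quadratic function on $\mathbf{SO}(3)$. For $\eta=1$ the operator $P_\eta$ acts by right multiplication, and this is Wahba's problem.

Let $\operatorname{mse}(c)$ be the supremum of $\mathbb E|(X(T)-\hat X)c|^2$ over all deterministic initial attitudes. Clearly $\operatorname{mmse}(c)\le\operatorname{mse}(c)$.

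**Theorem 4.1.** *Consider the system (4) under Assumption 3.1, and the observer (6), (7), (11), (12) with $\eta\in(0,1]$. Write $\hat X^{-1}X(T)=\exp\hat N$, with rotation angle at most $\pi$. There is a constant $K$, depending only on $\kappa$ and $\eta$, such that the following hold for all $T>0$ and $c\in\mathbb R^5$.*

1. *For every initial attitude and every $r\ge0$,*
$$\mathbb P\big(\|\hat N\|_0>r\big)\le2e^{-r^2/K}.$$
2. *The errors satisfy*
$$K^{-1}\Pi(c)\le\operatorname{mmse}(c)\le\operatorname{mse}(c)\le K\,\Pi(c).$$
3. *For every $\varepsilon>0$ there is $\eta_0(\kappa,\varepsilon)>0$, and for every $\eta\le\eta_0$ there is $\lambda_0(\kappa,\varepsilon,\eta)>0$, such that $\lambda\le\lambda_0$ implies*
$$(1-\varepsilon)\Pi(c)\le\operatorname{mmse}(c)\le\operatorname{mse}(c)\le(1+\varepsilon)\Pi(c).$$

By item 2, $\lambda$ is comparable to the optimal mean square attitude error. The hypothesis of item 3 thus asks only that the attitude can be estimated accurately at the current time. It does not require this at earlier times.

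*Proof.* Lemmas A.1–A.5 are proved in the appendix.

**Proof of item 1).** Let $D(O):=O^\top(R\;\;\;V-V_Z)-Y(O)$, evaluated at time $T$. We claim that for every $N\in\mathbb R^{3\times5}$,
$$\begin{aligned}\langle N,D(O)\rangle_\eta={}&\big(M_N(0),O^\top R(0)-I\big)_\eta+\sigma^{-2}\int_0^T(\dot M_N,O^\top dR)_\eta\\&+\big(n_N,O^\top\nu(T)\big)_\Sigma-\int_0^TG(M_Na)\cdot O^\top d\beta.\end{aligned}\tag{13}$$

Suppose first that the paths $R$ and $\beta$ are smooth. By the least squares characterisation, $Y(O)=\Phi(\hat M,0)$, where $\hat M$ minimises
$$|M(0)-I|_\eta^2+\sigma^{-2}\int_0^T|\dot M|_\eta^2\,dt+\|G(Ma)-O^\top\dot z\|^2.$$
By Lemma 3.2, $D(O)=\Phi(O^\top R-\hat M,\,O^\top\nu(T))$. The left side of (13) is therefore the $J_\eta$-inner product of this pair with $(M_N,n_N)$. Substituting the normal equation for $\hat M$ in the direction $M_N$ gives (13).

The functions $P_\eta$, $G(M_Na)$ and $\dot M_N$ are absolutely continuous, the last by its Euler–Lagrange equation. After integration by parts, both sides of (13) are continuous in $(R,\beta)$ for the uniform norm. Hence (13) holds in general.

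Let $\|N\|_\eta=1$. The right side of (13) is affine in $O$. By Lemmas 3.2 and A.1, each of its ten coefficients has sub-Gaussian norm at most $C\eta^{-1/2}$. Summing over an orthonormal basis gives a random variable $\zeta$, of sub-Gaussian norm at most $C\eta^{-1/2}$, such that
$$\|D(O)\|_\eta\le\zeta,\qquad\|D(O)-D(O')\|_\eta\le\zeta|O-O'|\qquad\text{for all }O,O'\in\mathbf{SO}(3).\tag{14}$$

Every candidate in (12) has the form $X(T)\exp(-N)$ with $N=(\theta^\times\;\;w)$. By (1), its cost is
$$\big\|D(R(T)e^{-\theta^\times})-\Gamma(\theta)N\big\|_\eta.\tag{15}$$
Comparing $\hat N$ with $N=0$ gives $\|\Gamma(\hat\theta)\hat N\|_\eta\le2\zeta$. Then (9) gives $\|\hat N\|_1\le\pi\zeta$, and Lemma A.4(a) yields
$$\|\hat N\|_\eta\le\|\hat N\|_0\le C\zeta.\tag{16}$$
Item 1 follows from Markov's inequality.

**Proof of item 2).** By (1) and (16),
$$|(X(T)-\hat X)c|^2\le|\hat Nc|^2\le\|\hat N\|_*^2\,\Pi(c)\le(C\zeta^2+\pi^2)\Pi(c).$$
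Taking expectations proves the upper bound.

For the lower bound, let $R(0)$ be uniform, let $X'$ be any estimator with finite error, and put $\Delta:=R(T)^\top(X(T)-X')c$. Fix $\delta\in(0,1]$ and $N\in\mathfrak{se}_2(3)$ with $\|N\|_*\le1$.

Apply Lemma A.5 with $\eta=0$ and $s_0=1+\lambda/\sigma^2$. This gives a pair $(\theta^\times(\cdot),n')$ with endpoint $N$ and energy at most $1+C\delta$. The path $\theta$ vanishes on $[0,T-\ell]$, where by (10)
$$\sigma^2\ell\le C\lambda e^{\pi/(2\delta)}.\tag{17}$$
Also $|\theta(T-s)|\le\sqrt\lambda+C\sigma\sqrt s$. By Lemma A.3(a) there is $n$ with $|n-n'|_\Sigma\le C\sigma$ and
$$\Phi\big(e^{-\sigma^2(T-\cdot)}\theta^\times,\,n\big)=N.\tag{18}$$

Regard $\Delta$ as a function of $(R(\cdot),z(\cdot),\nu(T))$. Keep $z$ fixed, and perturb the other arguments to
$$R_r:=Re^{r\theta^\times},\qquad\nu_r:=\nu(T)+rR(T)n.$$
Then $R_r(0)$ is still uniform. The path $R_r$ solves (5) driven by $W_r$, and $dz=G(R_ra)\,dt+d\beta_r$, where
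$$dW_r=e^{-r\theta^\times}dW+\sigma^{-1}\omega_r\,dt,\qquad d\beta_r=d\beta-G((R_r-R)a)\,dt,$$
and $\omega_r^\times=e^{-r\theta^\times}\frac{d}{dt}e^{r\theta^\times}$.

Girsanov's theorem and the Gaussian shift formula give an equivalent measure under which $(R_r,z,\nu_r)$ has the original law of $(R,z,\nu(T))$. The derivative of its density at $r=0$ is $-\mathcal S$, where
$$\mathcal S=\sigma^{-1}\int_0^T\dot\theta\cdot dW-\int_0^TG(R\theta^\times a)\cdot d\beta+\big(R(T)n,\nu(T)\big)_\Sigma.$$
The drifts and their $r$-derivatives are bounded by deterministic $L^2$ functions. We may therefore differentiate the expectation of the perturbed $\Delta$ under this measure, which is constant in $r$. This gives
$$\mathbb E[\mathcal S\Delta]=\mathbb E\big[R(T)^\top\Phi(R\theta^\times,R(T)n)\big]c-\theta(T)\times\mathbb E\Delta.$$
Since $\mathbb E[R(T)^\top R(t)]=e^{-\sigma^2(T-t)}I$, equation (18) turns this into
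$$Nc=\mathbb E[\mathcal S\Delta]+\theta(T)\times\mathbb E\Delta.\tag{19}$$

The three terms of $\mathcal S$ are orthogonal, so
$$\mathbb E\mathcal S^2=\sigma^{-2}\|\dot\theta\|^2+\mathbb E\|G(Ru)\|^2+|n|_\Sigma^2,\qquad u:=\theta\times a.$$
The bound on $|\theta|$ and the length of its support give $\|u\|\le C\ell$. Since $\|Gu\|\le C$, Lemma A.2 gives $\mathbb E\|G(Ru)-R\,Gu\|^2\le C\sigma^2\ell$. Consequently
$$(\mathbb E\mathcal S^2)^{1/2}\le1+C(\delta+\sigma\sqrt\ell).$$

For each $i$, take the $i$th component of (19) with the $N$ that maximises $\mathbf e_i^\top Nc$. The Cauchy–Schwarz and Minkowski inequalities, together with (17), yield
$$\Pi(c)^{1/2}\le\Big(1+C\delta+C\sqrt\lambda\,e^{\pi/(4\delta)}\Big)\operatorname{mmse}(c)^{1/2}.\tag{20}$$
Taking $\delta=1$ completes the proof of item 2.

**Proof of item 3).** The lower bound follows from (20) by choosing first $\delta$ and then $\lambda_0$ small.

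For the upper bound, fix any initial attitude and assume $\lambda\le1/2$. For $N=(\theta^\times\;\;w)\in\mathfrak{se}_2(3)$, the definition of $\lambda$ and Lemma A.4(a) give
$$\|N\|_*^2\le\frac{\|N\|_0^2}{1-\lambda},\qquad|\theta|^2\le C\lambda\|N\|_\eta^2.\tag{21}$$
Let $D_0:=D(R(T))$, and let $N^\circ$ be its $\langle\cdot,\cdot\rangle_\eta$-orthogonal projection onto $\mathfrak{se}_2(3)$.

We first show that $\hat N$ is close to $N^\circ$. Both have $\|\cdot\|_\eta$-norm at most $C\zeta$. For any such $N$, it follows from (9), (14) and (21) that the cost (15) differs from $\|D_0-N\|_\eta$ by at most $C\eta^{-1/2}\sqrt\lambda\,\zeta^2$. Since $\hat N$ minimises the cost,
$$\|\hat N-N^\circ\|_\eta^2=\|D_0-\hat N\|_\eta^2-\|D_0-N^\circ\|_\eta^2\le C\eta^{-1/2}\sqrt\lambda\,\zeta^3.$$
Therefore
$$\mathbb E\|\hat N-N^\circ\|_\eta^2\le C\eta^{-2}\sqrt\lambda.\tag{22}$$

Next we bound the second moments of $N^\circ$. Let $N\in\mathfrak{se}_2(3)$ with $\|N\|_\eta=1$, and let $\delta\in(0,1]$. By (21), Lemma A.5 applies with $s_0=1+C\lambda/\sigma^2$, and the resulting $\ell$ satisfies (17).

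Put $O=R(T)$ in (13). Conditionally on $R(\cdot)$, the sum of the last two terms is a centred Gaussian with variance $|n_N|_\Sigma^2+\|G(M_Na)\|^2$. With $\check R(s):=R(T)^\top R(T-s)$, the first two terms equal
$$\big(M_N(0),\check R(T)-I\big)_\eta-\sigma^{-2}\int_0^T\big(\dot M_N(T-s),d\check R(s)\big)_\eta.\tag{23}$$
The increments of $R$ are independent and their laws are invariant under inversion. Hence $\check R$ has the law of the solution of (5) started at $I$. For some Brownian motion $\check W$,
$$d\check R=\sigma\,d\check W^\times+\sigma(\check R-I)\,d\check W^\times-\sigma^2\check R\,ds,\qquad\mathbb E|\check R(s)-I|^2\le6\sigma^2s.$$
The contributions to (23) are bounded as follows.

- On $s\le\ell$, the term $\sigma\,d\check W^\times$ contributes a variable with second moment at most $\sigma^{-2}\int_0^T|\dot M_N|_\eta^2\,dt$.
- On $s\le\ell$, the other two terms have root mean square at most $C\eta^{-1/2}\sigma\sqrt\ell$. So does the first term of (23) if $T\le\ell$.
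- If $T>\ell$, the first term of (23) and the integral over $s>\ell$ have root mean square at most $C\eta^{-1/2}\sqrt\delta$, by Lemmas A.1 and A.5.

Since $J_\eta(M_N,n_N)=1$ and $\langle N,N^\circ\rangle_\eta=\langle N,D_0\rangle_\eta$, we obtain
$$\big(\mathbb E\langle N,N^\circ\rangle_\eta^2\big)^{1/2}\le1+C\eta^{-1/2}\big(\sqrt\delta+\sqrt\lambda\,e^{\pi/(4\delta)}\big).\tag{24}$$

Let $\varepsilon'>0$. By Lemma A.4(b), choose $\eta_0$ so that $\|\cdot\|_0\le(1+\varepsilon')\|\cdot\|_\eta$ on $\mathfrak{se}_2(3)$ for all $\eta\le\eta_0$. Fix such an $\eta$. By (22) and (24), we can choose $\delta$ and then $\lambda_0\le\min\{\varepsilon',1/2\}$ so that
$$\mathbb E\langle N,\hat N\rangle_\eta^2\le(1+\varepsilon')^2\|N\|_\eta^2\qquad\text{for all }N\in\mathfrak{se}_2(3).$$
Apply this to the Riesz representatives of the three functionals $N\mapsto\mathbf e_i^\top Nc$. Using (1) and (21),
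$$\mathbb E|(X(T)-\hat X)c|^2\le\mathbb E|\hat Nc|^2\le\frac{(1+\varepsilon')^4}{1-\lambda}\,\Pi(c).$$
Taking $\varepsilon'$ small proves item 3. ∎

## 5 Examples

Theorem 4.1 reduces questions about the optimal nonlinear filter to the quadratic problem (8). Two cases are worked out here, using the following estimate.

**Lemma 5.1.** *Let $T_0,\mu>0$. Suppose that for every interval of length $T_0$ and every unit vector $b$, there is a scalar $C^2$ function $\varphi$ supported in the interior of the interval such that*
$$|\varphi|,|\dot\varphi|,|\ddot\varphi|\le1,\qquad\Big|b\times\int\varphi\,\sigma a\,dt\Big|\ge\mu.$$
*Then, for $T\ge T_0$ and a constant $C'$ depending only on $\kappa$ and $T_0$,*
$$\lambda\le C'\sigma^2\Big(\frac1\mu+\frac1{\mu^2T}\Big).$$

*Proof.* Let $J_0(\theta^\times,n)\le1$ and $x=G(\theta\times a)$. By (2),
$$\int\varphi\,\theta\times a\,dt=\int(\ddot\varphi-\sqrt2\dot\varphi+\varphi)\,x\,dt.$$
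For $t$ in an interval $\mathcal I\subset[0,T]$ of length $T_0$ that supports $\varphi$, this gives
$$\Big|\theta(t)\times\int\varphi\,\sigma a\Big|\le C'\big(\sigma\|x\|_{L^2(\mathcal I)}+\|\dot\theta\|_{L^2(\mathcal I)}\big).\tag{25}$$
A suitable $\varphi$ makes the left side at least $\mu|\theta(t)|$. Covering $[0,T]$ by such intervals, with multiplicity at most two, gives $\mu\|\theta\|\le C'\sigma$. The result follows from $|\theta(T)|^2\le\|\theta\|^2/T+2\|\theta\|\|\dot\theta\|$. ∎

**Persistent excitation.** Fix a manoeuvre for which $a$, in the rotated axes of Section 3, is bounded, uniformly continuous, and persistently exciting in the sense of van Goor et al. (2023a). That is, $\int_t^{t+T_0}|b\times a|^2$ has a positive lower bound, uniform in $t$ and in unit vectors $b$. Narrow bump functions then satisfy the hypothesis of Lemma 5.1.

Scale the three noise intensities to zero together. This leaves $\tau$, $\kappa$ and $\sigma a$ fixed, so $\lambda=O(\sigma^2)$ uniformly in $T\ge T_0$. By item 3, a suitably tuned observer is within any prescribed factor $1+\varepsilon$ of optimal for all $T\ge T_0$ once the noise is small enough. No initial alignment is needed.

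**Near hover.** Let $\sigma a(t)=\mathbf e_3+h\sin(t)\,\mathbf e_1$ with $0<h\le1$. This describes a hovering vehicle that sways with relative amplitude $h$.

**Corollary 5.2.** *For this input and $T\ge2\pi$, up to absolute constant factors,*
$$\sum_{i=1}^3\operatorname{mmse}(\mathbf e_i)\asymp\min\Big\{1,\ \frac{\sigma^2}{h}+\frac{\sigma^2}{h^2T}\Big\},\qquad\operatorname{mmse}(\mathbf e_3)\asymp\sigma^2.$$
*The observer with $\eta=1$ attains both rates.*

*Proof.* Take $\kappa=2$. On intervals of length $2\pi$, the Gram matrix of $1$ and $\sin t$, weighted by a translate of a fixed bump function, is uniformly invertible. Hence there are admissible test functions for which $\int\varphi\,\sigma a$ equals $c_0\mathbf e_3$ or $c_0h\mathbf e_1$, with an absolute $c_0>0$. Lemma 5.1 with $\mu=c_0h/\sqrt2$ gives the upper bound on $\lambda$, and (25) gives $\Pi(\mathbf e_3)\le C\sigma^2$.

The paths $\theta=\mathbf e_3$ and $\theta=(1-h(T-t))_+\mathbf e_3$ have energies at most $1+Ch^2T/\sigma^2$ and $1+Ch/\sigma^2$. This gives the lower bound on $\lambda$. The path used for (10) gives $\Pi(\mathbf e_3)\ge\sigma^2/C$. Now apply item 2 of Theorem 4.1. ∎

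In the long run, then, heading can be recovered accurately precisely when $h\gg\sigma^2$. This includes sway far smaller than the unavoidable tilt error, which is of order $\sigma$.

## 6 Conclusion

This paper has shown that global guarantees and statistical accuracy are compatible in position-aided INS. Under Assumption 3.1, one finite-dimensional observer is within a constant factor of the optimal Bayesian filter for every initial attitude, admissible manoeuvre and time. With suitable tuning it is nearly optimal whenever the attitude can be estimated accurately. The attainable error is read from the Riccati equation of the IEKF, although no claim is made that the IEKF's own estimate attains it.

The constants have not been optimised, and the thresholds that the proof supplies for item 3 are very small. Sensor biases, sampled measurements, anisotropic noise and inputs generated by feedback lie outside the model.

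## Appendix

**Lemma A.1.** *Let $R$ solve (5) on $\mathbf{SO}(3)$, and let $b\in L^2(0,T;\mathbb R^3)$ be deterministic. Then $\int_0^TdR\,b$ has sub-Gaussian norm at most $C\sigma\|b\|$.*

*Proof.* Put $\tilde b(s)=\sigma^2\int_s^Te^{-\sigma^2(t-s)}b(t)\,dt$. Then $\|\tilde b\|\le\|b\|$ and $|\tilde b(0)|\le\sigma\|b\|$. Itô's formula for $R\tilde b$ gives
$$\int_0^TdR\,b=\sigma\int_0^TR\,dW^\times(b-\tilde b)-R(0)\tilde b(0).$$
The last term is bounded by $\sigma\|b\|$. Each component of the martingale term has quadratic variation at most $4\sigma^2\|b\|^2$, so the exponential martingale inequality applies. ∎

**Lemma A.2.** *For deterministic $u\in L^2(0,T;\mathbb R^3)$,*
$$\mathbb E\|G(Ru)-R\,Gu\|^2\le C\sigma^2\|u\|\,\|Gu\|.$$

*Proof.* Let $x=Gu$. Integration by parts gives $G(Ru)(t)-R(t)x(t)=-\int_0^tdR(r)\,b_t(r)$, where
$$b_t(r)=\int_0^rk(t-s)u(s)\,ds=(\dot k+\sqrt2k)(t-r)\,x(r)+k(t-r)\,\dot x(r).$$
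The second equality is the free response of (2) from time $r$. By Lemma A.1, the expectation is at most
$$C\sigma^2\Big(\|x\|^2+\int_0^Tm|\dot x|^2\,dr\Big),\qquad m(r):=\int_0^{T-r}k(s)^2\,ds.$$
The functions $m,\dot m,\ddot m$ are bounded, and $m(T)=\dot m(T)=0$. Multiplying (2) by $mx$ and integrating by parts therefore produces no boundary terms:
$$\int m|\dot x|^2=\int\Big(\frac{\ddot m}2-\frac{\dot m}{\sqrt2}+m\Big)|x|^2-\int m\,x\cdot u.$$
The result follows from $\|x\|\le\|u\|$. ∎

**Lemma A.3.** *Let $M\in H^1(0,T;\mathbb R^{3\times3})$.*

*(a) Suppose $M'(T)=M(T)$ and $|(M'-M)(T-s)|\le\gamma\sigma(1+s)^2$ for all $s$. Then for every $n$ there is $n'$ with $\Phi(M',n')=\Phi(M,n)$ and $|n'-n|_\Sigma\le C\gamma$.*

*(b) If $U$ is a measurable matrix path with $|U|_{\rm op}\le\gamma$ and $UM\in H^1$, then*
$$\|G(UMa)\|\le\gamma\|G(Ma)\|+C\sigma^{-1}\Big(\big\|\tfrac d{dt}(UM)\big\|+\gamma\|\dot M\|\Big).$$

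*(c) For every measurable scalar function $\alpha$,*
$$\|G(Ma\cos\alpha)\|^2\le\|G(Ma)\|^2+\frac C{\sigma^2}\iint e^{-|t-s|/2}|\alpha(t)-\alpha(s)|^2|M(t)||M(s)|\,ds\,dt.$$

*Proof.* (a) Take $n'=n+\xi_{M-M'}(T)$, and use $|a|\le\kappa/\sigma$ and the exponential decay of $e^{A_0s}$.

(b) The difference $G(UMa)(t)-U(t)G(Ma)(t)$ equals
$$\int_0^tk(t-s)\Big[(UM)(s)-(UM)(t)-U(t)\big(M(s)-M(t)\big)\Big]a(s)\,ds.$$
Apply the Cauchy–Schwarz inequality and (3).

(c) Put $u=Ma$. The kernel $q(s,t)$ of $G^*G$ satisfies $|q|\le Ce^{-|t-s|/2}$, and
$$\|G(u\cos\alpha)\|^2+\|G(u\sin\alpha)\|^2-\|Gu\|^2=\iint q(s,t)\big[\cos(\alpha(t)-\alpha(s))-1\big]u(s)\cdot u(t)\,ds\,dt.$$
Use $|\cos x-1|\le x^2/2$. ∎

**Lemma A.4.** *Let $N\in\mathfrak{se}_2(3)$.*

*(a) One has $\|N\|_0\le C\|N\|_1$.*

*(b) If $\delta\in(0,1]$ and $0<\sqrt\eta\le\delta^2e^{-\pi/(2\delta)}$, then $\|N\|_0\le(1+C\sqrt\delta)\|N\|_\eta$.*

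*Proof.* Normalise so that $\|N\|_\eta=1$, with $\eta=1$ in part (a). Write $M=M_N=\theta^\times+S$. Since $S(T)=0$,
$$\|\dot\theta\|\le\sigma,\qquad\|\dot S\|\le\sqrt{2\eta}\,\sigma,\qquad|S(0)|\le\sqrt{2\eta},\qquad|S(T-s)|\le\sigma\sqrt{2\eta s}.\tag{26}$$
By (8), it suffices to construct an antisymmetric path with the same endpoint and suitably bounded energy.

(a) Let $U=2M^\top\theta^\times/|M|^2$, with $U=0$ where $M=0$. Then $U$ is bounded and $UM$ is antisymmetric. The map $M\mapsto UM$ is homogeneous of degree one and smooth away from zero, so it is Lipschitz. It fixes antisymmetric matrices, so $|UM-M|\le C|S|$. Lemma A.3(b) bounds $\|G(UMa)\|$ by $C$. Lemma A.3(a) and (26) restore the endpoint at a cost of at most $C$.

(b) The construction has three steps.

*Step 1: make the symmetric part relatively small.* Put $\Lambda=e^{\pi/(2\delta)}$ and
$$\rho_0=\max\{|\theta|,|S|/\delta\},\qquad\rho_1=\max\{|\theta|,\Lambda|S|/\delta\},\qquad\alpha=\delta\log(\rho_1/\rho_0),$$
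with $\alpha=0$ where $M=0$. Then $0\le\alpha\le\pi/2$. Away from $M=0$, one has $\alpha=\pi/2$ where $|S|\ge\delta|\theta|$, and $\alpha=0$ where $\Lambda|S|\le\delta|\theta|$.

The path $M_1=\theta_1^\times+S_1:=M\cos\alpha$ is a Lipschitz function of $M$, and it satisfies
$$|S_1|\le\delta|\theta_1|,\qquad|M_1-M|\le C\Lambda|S|/\delta.\tag{27}$$
By (26) and the bound on $\eta$, we have $\|\dot\rho_i\|\le3\sigma$. Also $|M|\le3\rho_i$, so $\|\dot\alpha M\|\le C\delta\sigma$. The second inequality in (3) gives
$$|\alpha(t)-\alpha(s)|^2|M(t)||M(s)|\le18\delta^2\sum_{i=0,1}|\rho_i(t)-\rho_i(s)|^2.$$
With Lemma A.3(c) and the first inequality in (3), we obtain
$$\|\dot\theta_1\|\le\|\dot\theta\|+C\delta\sigma,\qquad\|\dot S_1\|\le C\delta\sigma,\qquad\|G(M_1a)\|\le\|G(Ma)\|+C\delta.$$

*Step 2: reduce the symmetric part to a rank-one term.* Where $M_1\ne0$, define $\theta_2$ and $U$ by
$$\theta_2^\times=\frac{M_1^\top\theta_1^\times M_1}{|\theta_1|^2},\qquad U=\frac{\theta_2\theta_1^\top+M_1^\top\theta_1^\times}{|\theta_1|^2}.$$
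Since $\theta_1^\top M_1=(S_1\theta_1)^\top$,
$$UM_1a=\theta_2\times a+b\,\theta_2,\qquad b:=\frac{(S_1\theta_1)\cdot a}{|\theta_1|^2},\qquad|b|\le\frac{\delta\kappa}\sigma.$$
Where $M_1=0$, put $\theta_2=0$, $U=I$ and $b=0$.

When $S_1=0$, one has $\theta_2=\theta_1$ and $U=I$. As functions of $(\theta_1,S_1)$, both $\theta_2-\theta_1$ and $(U-I)M_1$ are smooth for $\theta_1\ne0$, homogeneous of degree one, and zero at $S_1=0$. On the cone in (27) they are therefore bounded by $C|S_1|$. Their $\theta_1$-derivatives there are bounded by $C\delta$, and their $S_1$-derivatives by $C$. Hence both are $H^1$ paths whose time derivatives have norm at most $C\delta\sigma$. Likewise $|U-I|_{\rm op}\le C\delta$.

Applying Lemma A.3(b) to the multiplier $U-I$ gives
$$\begin{gathered}|\theta_2(0)|\le|\theta(0)|+C\delta,\qquad\|\dot\theta_2\|\le\|\dot\theta\|+C\delta\sigma,\\ \|G(\theta_2\times a+b\theta_2)\|\le\|G(Ma)\|+C\delta.\end{gathered}\tag{28}$$

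*Step 3: discard the rank-one term.* The vectors $\theta_2\times a$ and $b\theta_2$ are orthogonal at each time. We show that they remain almost orthogonal after filtering.

Extend $\theta_2$ by constants, and let $\vartheta$ be its moving average over intervals of length $r=\sqrt\delta$. Then
$$\|\vartheta-\theta_2\|\le Cr\sigma,\qquad\|\dot\vartheta\|\le C\sigma,\qquad\|\ddot\vartheta\|\le C\sigma/r.$$
Put $x=G(\vartheta\times a)$ and $\chi=x\cdot\vartheta$. Since $\vartheta\cdot(\vartheta\times a)=0$, equation (2) gives
$$\ddot\chi+\sqrt2\dot\chi+\chi=2\tfrac d{dt}(x\cdot\dot\vartheta)-x\cdot\ddot\vartheta+\sqrt2\,x\cdot\dot\vartheta,\qquad\chi(0)=\dot\chi(0)=0.$$
Both $k$ and $\dot k$ are integrable, so $\|\chi\|_{L^1}\le C\|x\|\sigma/r$. Now
$$\int_0^Tx\cdot G(b\vartheta)\,dt=\iint_{s\le t}k(t-s)\,b(s)\Big[\chi(t)+x(t)\cdot\big(\vartheta(s)-\vartheta(t)\big)\Big]\,ds\,dt.$$
By the bound on $\chi$ and by (3), this has absolute value at most $C\delta\|x\|/r$. Hence
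$$\|x\|\le\|G(\vartheta\times a+b\vartheta)\|+C\delta/r.$$
Replacing $\vartheta$ by $\theta_2$ on both sides costs at most $Cr$. With (28),
$$\|G(\theta_2\times a)\|\le\|G(Ma)\|+C\sqrt\delta.$$

Finally, (26), (27) and $|\theta_2^\times-M_1|\le C|S|$ give $|(\theta_2^\times-M)(T-s)|\le C\delta\sigma\sqrt s$. Lemma A.3(a) restores the endpoint by changing $n_N$ by at most $C\delta$. The resulting pair has $J_0\le1+C\sqrt\delta$. ∎

**Lemma A.5.** *Let $\eta\in[0,1]$, $\delta\in(0,1]$, $s_0\ge1$ and $\ell=s_0e^{\pi/(2\delta)}$. Let $N=(\theta^\times\;\;w)\in\mathfrak{se}_2(3)$ satisfy $\|N\|_\eta\le1$ and $|\theta|^2\le\sigma^2s_0$. Then there is a pair $(M',n')$ with endpoint $N$ such that $M'=0$ on $[0,T-\ell]$ and*
$$J_\eta(M',n')\le\|N\|_\eta^2+C\delta.$$
*Moreover, if $T>\ell$, then*
$$|M_N(0)|_\eta^2+\sigma^{-2}\int_0^{T-\ell}|\dot M_N|_\eta^2\,dt\le C\delta.$$

*Proof.* Parametrise paths by the backward time $s=T-t$. Put
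$$\alpha(s)=\min\{\pi/2,\ \delta\log(1+s/s_0)\},\qquad M'=M_N\cos\alpha,\qquad m(s)=\frac{|M_N(s)|_\eta}{s_0+s}.$$
Then $M'=0$ for $s\ge\ell$. Hardy's inequality gives $\|m\|\le|\theta|/\sqrt{s_0}+2\sigma\le3\sigma$. One has $|\dot\alpha||M_N|_\eta\le\delta m$, and by (3),
$$|\alpha(s)-\alpha(s')|^2|M_N(s)||M_N(s')|\le2\delta^2(s-s')^2m(s)m(s').$$
With Lemma A.3(c) and Young's convolution inequality, these bounds show that the first three terms of $J_\eta$ increase by at most $C\delta$. Also
$$|M'-M_N|\le\alpha|M_N|\le C\delta\,\frac s{s_0}\,\sigma(\sqrt{s_0}+\sqrt s)\le C\delta\sigma(1+s)^2.$$
Lemma A.3(a) supplies $n'$ and proves the first claim.

The minimiser is $J_\eta$-orthogonal to $\ker\Phi$, so
$$J_\eta(M'-M_N,\,n'-n_N)=J_\eta(M',n')-\|N\|_\eta^2\le C\delta.$$
Since $M'-M_N=-M_N$ for $t\le T-\ell$, the second claim follows. ∎
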